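# On the Analysis of the Simple Genetic Algorithm by a Change of Measure

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oliveto and Witt proved that the Simple Genetic Algorithm (SGA) with population size $\mu\le n^{1/8-\varepsilon}$ needs exponential time on OneMax, and later extended the range to $\mu\le n^{1/4-\varepsilon}$. Their proofs combine an analysis of the population's diversity with a negative-drift argument. This paper gives a short proof that needs neither. The SGA is compared with its variant using uniform selection, and the likelihood ratio of the two processes is controlled by a telescoping sum. The resulting theorem is also stronger. Consider the SGA with uniform crossover and mutation probability $1/n$, and let $0<c\le 1/3$ and $2\le\mu\le c^2n/(500\ln(2/c))$. Then, with probability at least $1-2e^{-c^2n/64}$, all individuals of the first $e^{c^2n/64}$ generations have between $(1-c)n/2$ and $(1+c)n/2$ one-bits.

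**Categories and Subject Descriptors:** F.2.0 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** Simple Genetic Algorithm, Fitness-Proportional Selection, Runtime Analysis, Change of Measure

## 1. INTRODUCTION

The failure of fitness-proportional selection on OneMax is well understood for algorithms without crossover. Happ et al. [4] proved it for a single individual, Neumann et al. [9] for populations of polynomial size, and Lehre [7] obtained a fully exponential bound for large populations. Doerr [1] then gave a short proof for all population sizes. These arguments rely on each offspring having only one parent.

The *Simple Genetic Algorithm* (**SGA**) [3] recombines two parents, and its known analyses are much longer. Oliveto and Witt [10, 11] proved an exponential lower bound for $\mu\le n^{1/8-\varepsilon}$. They show by variable drift that most bit positions converge, and deduce that the range of fitness values (the *bandwidth*) stays small. They then apply a negative-drift theorem to an exponential potential of the population. Each of these steps assumes the conclusion of another, so they have to be maintained together. In [12] the same authors dispense with the bandwidth and reach $\mu\le n^{1/4-\varepsilon}$, the largest range we are aware of. The analyses of diversity and of negative drift remain. Doerr [1] points out that his multiplicative drift theorem could ease the final drift step.

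In this paper we reprove the main theorem of [10] without studying diversity or bandwidth and without a drift theorem. The algorithm is shown in Figure 1, where $|x|=\text{OneMax}(x)$ is the number of one-bits of $x\in\{0,1\}^n$. Sampling two distinct parents requires $\mu\ge2$, which we assume throughout.

> **Algorithm (SGA)**
>
> 1. Let $X_0$ consist of $\mu$ independent, uniformly random strings from $\{0,1\}^n$.
> 2. For $t=0,1,\dots$, form $X_{t+1}$ from $\mu$ offspring, each produced independently from $X_t=(x_1,\dots,x_\mu)$ as follows.
>    - **Selection:** Draw an index $i$ with probability proportional to $|x_i|$, then an index $j\ne i$ with probability proportional to $|x_j|$.
>    - **Crossover:** Independently for each position, copy the bit of $x_i$ or of $x_j$, each with probability $1/2$.
>    - **Mutation:** Invert each bit of the result independently with probability $1/n$.

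**Figure 1: The SGA on OneMax**

Our main result (Theorem 1) is that for $0<c\le1/3$ and $\mu\le c^2n/(500\ln(2/c))$, all fitness values stay within $cn/2$ of $n/2$ for $e^{c^2n/64}$ generations with probability at least $1-2e^{-c^2n/64}$. For constant $c$, the proof strategy is as follows. Suppose that selection were uniform during the last $\Theta(n)$ generations. Then mutation would erase most of the past, and a fitness far from $n/2$ would have probability $e^{-\Omega(n)}$. Proportional selection can favor a history only to the extent that it picks parents of above-average fitness. This surplus is inherited by the offspring, up to small noise, and so it shows up as an increase of the mean fitness. The increases telescope to at most $n$. Consequently, the likelihood ratio of the whole phase has expectation only $e^{O(\mu)}$, which cannot offset $e^{-\Omega(n)}$.

Several ideas behind this strategy have precedents. Uniform selection already serves as a point of comparison in [1, 9, 10]. In population genetics, the fitness-flux theorem of Mustonen and Lässig [8] relates relative entropy to the accumulated effect of selection on fitness; see also Frank [2]. Hledík et al. [5] bound the growth of the relative entropy between evolution with and without selection by the population size times a cost of selection. Our Lemma 4 is a second-moment bound in the same spirit. Tracing bits back to their ancestors and changing the measure by the Cauchy-Schwarz inequality are standard techniques. No result of these papers is used in the proofs.

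Section 2 analyzes uniform selection and compares a single proportional selection with it. Section 3 extends the comparison to a phase and derives the main result.

## 2. ANALYSIS OF SELECTION

Fix $n\ge2$ and $0<c\le1/3$. We write $M_t$ for the mean fitness of $X_t$.

**Definition 1.** A population is *centered* if each of its individuals $x$ satisfies $(1-c)n/2\le|x|\le(1+c)n/2$. The first $t$ for which $X_t$ is not centered is denoted by $\tau$.

In a centered population all fitness values are positive, and their mean lies in $[n/3,2n/3]$. If selection is undefined because too many individuals have fitness $0$, any convention may be used, since this does not affect $\tau$.

Apart from the inequalities of Jensen and Cauchy-Schwarz, we only need Hoeffding's bounds [6]. If $Y$ is a sum of $n$ independent $\{0,1\}$-valued random variables, then for all real $z$ and all $a\ge0$,

$$E\big(e^{z(Y-E(Y))}\big)\le e^{z^2n/8}\qquad\text{and}\qquad \text{Prob}\big(|Y-E(Y)|\ge a\big)\le 2e^{-2a^2/n}.\tag{1}$$

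### 2.1 Uniform Selection

Crossover is symmetric, so the two parents can be regarded as an unordered pair $\{i,j\}$ of distinct indices. *Uniform selection* chooses each pair with probability $q:=1/\binom{\mu}{2}$.

Fix a generation $t\ge0$ and set

$$T:=\lfloor n\ln(2/c)\rfloor,\qquad t_0:=\max\{0,\,t-T\}.$$

A *history* consists of the populations $X_0,\dots,X_t$ together with the parent pair of every offspring. Let $P$ be the distribution of the history under the **SGA**. Let $Q$ be its distribution when $X_{t_0+1},\dots,X_t$ are created with uniform selection and everything else is unchanged. Under $Q$, the final population is very likely to be centered.

**Lemma 1.** $Q(X_t\text{ is not centered})\le 2\mu\, e^{-c^2n/8}$.

**Proof.** Under $Q$, the parent pairs and crossover decisions of generations $t_0+1,\dots,t$ are independent of $X_{t_0}$ and of all mutations. Condition on these pairs and decisions, and fix an individual $x$ of $X_t$. Each bit of $x$ now has a fixed line of descent. It equals the corresponding bit of a fixed member of $X_{t_0}$, inverted independently with probability $1/n$ in each of $t-t_0$ generations. Different positions involve disjoint sets of mutations.

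If $t_0=0$, the ancestral bits are independent and uniform, hence so are the bits of $x$. If $t_0>0$, condition also on $X_{t_0}$. Then the bits of $x$ are independent, and each is $1$ with probability $\frac12\pm\frac12(1-2/n)^T$. Since $T\ge(n/2)\ln(2/c)$, we have $(1-2/n)^T\le c/2$.

In both cases $|x|$ is a sum of $n$ independent bits whose expectation is within $cn/4$ of $n/2$. By (1), it deviates from $n/2$ by more than $cn/2$ with probability at most $2e^{-c^2n/8}$. A union bound over the $\mu$ individuals completes the proof. □

### 2.2 Proportional Selection

Consider a centered population $(x_1,\dots,x_\mu)$ with mean fitness $M$. For a pair $\{i,j\}$, let $p$ be the probability that the **SGA** selects it, and define

$$r:=\frac pq,\qquad s:=\frac{|x_i|+|x_j|}{2}.$$

Moreover, set $\alpha:=2+1/(\mu-1)$ and $\lambda:=3\alpha/n\le9/n$. The next lemma bounds the advantage $r$ of a pair in terms of its fitness surplus $s-M$.

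**Lemma 2.** *In a centered population, every pair satisfies $r\le e^{\alpha(s-M)/M}$.*

**Proof.** Let $u:=|x_i|/M$, $v:=|x_j|/M$ and $w:=(u+v)/2=s/M$. The normalized fitness values of the population sum to $\mu$, so $0<w\le\mu/2$. Adding the probabilities of the two orders of drawing gives

$$r=\binom\mu2\cdot\frac{uv}{\mu}\left(\frac1{\mu-u}+\frac1{\mu-v}\right)=(\mu-1)(\mu-w)\cdot\frac{uv}{\mu(\mu-2w)+uv}.$$

The last fraction is non-decreasing in $uv$, and $uv\le w^2$. Therefore

$$\ln r\le\varphi(w):=\ln\frac{(\mu-1)w^2}{\mu-w}.$$

On $(0,\mu/2]$ we have $\varphi''(w)=-2/w^2+1/(\mu-w)^2<0$, so $\varphi$ lies below its tangent at $w=1$. Since $\varphi(1)=0$ and $\varphi'(1)=\alpha$, we get $\ln r\le\alpha(w-1)$. □

The following lemma is the core of the analysis. It replaces the surplus of the parents by that of the offspring. It also replaces the coefficient $\alpha/M$, which varies over time, by the fixed coefficient $\lambda$. Both changes are needed for telescoping.

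**Lemma 3.** *Let $y$ be an offspring created by the **SGA** from a centered population with mean fitness $M$, and let $r$ be the ratio of its parent pair. Then*

$$E\big(r\,e^{-\lambda(|y|-M)}\big)\le e^{20/n}.$$

**Proof.** Let $\theta:=3M/n\in[1,2]$. Raising Lemma 2 to the power $\theta$ gives $r^\theta\le e^{\lambda(s-M)}$. Summing over all pairs and using $p=qr$, we obtain

$$E\big(r\,e^{-\lambda(s-M)}\big)\le E\big(r^{1-\theta}\big)=\sum q\,r^{2-\theta}\le\Big(\sum q\,r\Big)^{2-\theta}=1,$$

where Jensen's inequality applies because $0\le2-\theta\le1$.

Given the parents, the bits of $y$ are independent, and $|y|$ has expectation $s+1-2s/n\ge s-1$. Hence (1) and $\lambda\le 9/n$ yield

$$E\big(e^{-\lambda(|y|-s)}\mid\text{parents}\big)\le e^{\lambda+\lambda^2n/8}\le e^{20/n}.$$

Since $r$ and $s$ are determined by the parents, the two estimates multiply to give the claim. □

## 3. ANALYSIS OF THE SGA

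We keep $t$, $t_0$, $P$ and $Q$ from Section 2.1 and bound the probability of the event $A:=\{\tau=t\}$. Expectations refer to $P$.

### 3.1 Likelihood Ratio of a Phase

On $A$, the populations $X_0,\dots,X_{t-1}$ are centered. For a history $\omega\in A$, let $L(\omega)$ be the product of the ratios $r$ of all parent pairs used to create $X_{t_0+1},\dots,X_t$, and set $L:=0$ outside $A$. The two processes differ only in the probabilities of these pairs, so

$$P(\omega)=L(\omega)\,Q(\omega)\qquad\text{for all }\omega\in A.\tag{2}$$

Although $L$ has up to $\mu T$ factors, its expectation is small.

**Lemma 4.** $E(L)\le e^{9\mu+20\mu T/n}$.

**Proof.** For $t_0\le k<t$, define $Z_k:=0$ if $X_k$ is not centered. Otherwise, let $L_k$ be the product of the ratios of the $\mu$ pairs selected from $X_k$, and define

$$Z_k:=L_k\,e^{-\lambda\mu(M_{k+1}-M_k)}.$$

Note that $\mu(M_{k+1}-M_k)=\sum_{y\in X_{k+1}}(|y|-M_k)$. Given the history up to a centered $X_k$, the variable $Z_k$ is therefore a product of $\mu$ independent copies of the variable in Lemma 3. So the expectation of $Z_k$, given any history up to $X_k$, is at most $e^{20\mu/n}$. Applying this successively for $k=t-1,\dots,t_0$ gives $E(\prod_kZ_k)\le e^{20\mu T/n}$.

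On $A$ the exponents telescope, and $\lambda n\le9$ implies

$$\prod_kZ_k=L\,e^{-\lambda\mu(M_t-M_{t_0})}\ge L\,e^{-9\mu}.$$

Outside $A$ the inequality $\prod_kZ_k\ge Le^{-9\mu}$ is trivial. Taking expectations proves the lemma. □

### 3.2 Lower Bound on the Runtime

It remains to combine Lemmas 1 and 4.

**Theorem 1.** *Let $0<c\le1/3$ and $2\le\mu\le c^2n/(500\ln(2/c))$. With probability at least $1-2e^{-c^2n/64}$, every individual of the **SGA** on OneMax in the generations $t\le e^{c^2n/64}$ has between $(1-c)n/2$ and $(1+c)n/2$ one-bits. In that case the optimum is not found in these generations.*

**Proof.** By (2) and the Cauchy-Schwarz inequality,

$$P(A)^2=\Big(\sum_{\omega\in A}L(\omega)Q(\omega)\Big)^2\le Q(A)\sum_{\omega\in A}L(\omega)^2Q(\omega)=Q(A)\,E(L).$$

On $A$ the population $X_t$ is not centered, so Lemma 1 bounds $Q(A)$, while Lemma 4 bounds $E(L)$. Using $2\mu\le e^\mu$, $T\le n\ln(2/c)$ and $10\le6\ln 6\le6\ln(2/c)$, we get

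$$P(\tau=t)^2\le\exp\Big(26\mu\ln(2/c)-\frac{c^2n}{8}\Big)\le e^{-c^2n/16}.$$

Thus $P(\tau=t)\le e^{-c^2n/32}$ for every $t\ge0$. Summing over the at most $2e^{c^2n/64}$ generations in question proves the theorem. □

The main result of Oliveto and Witt [10, Theorem 4] is a special case.

**Corollary 1.** *Let $\varepsilon,c>0$ be constants and $2\le\mu\le n^{1/8-\varepsilon}$. With probability $1-2^{-\Omega(n^{\varepsilon/9})}$, every individual of the **SGA** on OneMax in the first $2^{n^{\varepsilon/10}}$ generations has between $(1-c)n/2$ and $(1+c)n/2$ one-bits, and none is optimal.*

**Proof.** Decreasing $c$ only strengthens the claim, so assume $c\le1/3$. Since $\mu\ge2$, we have $\varepsilon<1/8$. For large $n$, the population size satisfies the assumption of Theorem 1. Moreover, $e^{c^2n/64}\ge2^{n^{\varepsilon/10}}$ and $2e^{-c^2n/64}\le2^{-n^{\varepsilon/9}}$. □

Theorem 1 also holds if the parents are selected with replacement, as in [12]. In that case we use ordered pairs, $q:=1/\mu^2$ and $\alpha:=2$. The proof of Lemma 2 reduces to $r=uv\le e^{u-1}e^{v-1}=e^{\alpha(w-1)}$, and all other steps are unchanged.

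## 4. CONCLUSIONS

A short proof has been given that the **SGA** needs exponential time on OneMax with overwhelming probability, for all population sizes from $2$ up to a small constant fraction of $n$. It uses two properties of the variation operators. Under uniform selection they nearly randomize an individual within $O(n)$ generations, and in a single step they preserve the parents' mean fitness up to small noise. The argument stops at linear population sizes because it weighs a cost of $e^{O(\mu)}$ against a probability of $e^{-\Theta(n)}$. The runtime for larger populations is not settled here.
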